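\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vc}{\mathrm{vc}}

\title{The Computational Limits of Bidding and Allocation for a\\ Demand Side Platform Under Every Auction Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Demand-Side Platform (DSP) buys impressions in auctions and is paid per click by campaigns with budgets. We determine, for every auction type, how close a polynomial-time bidding and allocation policy can come to the optimal online policy. Suppose that each budget pays for at least $n$ clicks. Let $\omega(\delta)$ be the largest relative change in the value of an impression that moves the optimal winning probability by a factor of at most $e^\delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the smallest achievable worst-case regret, as a fraction of the total budget, is $\omega(n^{-1/2})/\sqrt n$ up to a factor $O(\log n)$. The upper bound comes from a two-phase dual scheme that fixes the allocation once and lets each campaign adjust its own bids. It needs no regularity or non-degeneracy assumptions. The lower bound is an NP-hardness result that holds for each fixed auction type and each fixed $n$, with stationary arrivals. For posted prices, for discrete bids and for simple first price auctions with a reserve price, the rate is exactly $\Theta(1/\sqrt n)$. In these cases no efficient policy improves on the classical square-root loss of fluid policies, even when it is only compared with other online policies.
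\end{abstract}

\section{Introduction}\label{sec:intro}

A demand-side platform (DSP) runs advertising campaigns for many clients. Each time an ad exchange offers an impression, the DSP picks a campaign and a bid. Under cost-per-click (CPC) contracts it pays for every impression that it wins, while its revenue, and the use of its clients' budgets, depend on random clicks. The exchanges also differ in their rules. They use first or second price auctions, with or without reserve prices.

Lobos, Grigas, Wen and Lee \cite{lobos,grigas} model this problem for arbitrary auction types, with concave utilities for budget spending. They replace all random quantities by their means and show that a two-phase dual scheme solves the resulting non-convex program when the auctions are regular. They also recommend re-running the scheme as budgets are used. This leaves open the question that matters in operation. How far from the best possible \emph{policy} is such a scheme, can another efficient method do better, and how does the answer depend on the auctions?

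In this paper we answer these questions for every auction type, up to a logarithmic factor. We attach to an auction a modulus $\omega$ that measures how weakly its supply can respond to bidding, and we set
\[
\Gamma(n)=\omega(n^{-1/2})/\sqrt n .
\]
Suppose that every budget pays for at least $n$ clicks, and let $M$ be the total budget. We give a policy that is within $O(\Gamma(n)\log n)\,M$ of the optimal online policy. Our main result is that coming within $c\,\Gamma(n)M$ is NP-hard, where $c>0$ is an absolute constant. The logarithm disappears when $\omega(\delta)$ has order $\delta^{\tau}$ with $0\le\tau<1$.

The auction rules can change the exponent. Let the highest competing bid be uniformly distributed, and let the exchange set a low hard reserve price. Under the second price rule, an efficient policy loses only a fraction $O(\log n/n)$ of the budget. Under the first price rule, every efficient policy loses a fraction $\Omega(1/\sqrt n)$ on some instances.

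Hardness may be unexpected here. The deterministic model is convex once bids can be randomized, each impression uses one budget, and a single click is a negligible part of that budget. The difficulty comes from information. By serving a campaign early, the DSP learns early how many impressions its budget will absorb. We show that choosing which campaigns to serve early contains the vertex cover problem.

We review only the closest work. The $O(1/\sqrt n)$ relative loss of static fluid policies goes back to Gallego and van Ryzin \cite{gvr}. Re-solving gives logarithmic regret in smooth pricing problems \cite{jasin}, and our analysis of a single campaign follows that idea. Constant and polylogarithmic regret bounds without non-degeneracy appear in \cite{bw,vb,jmz}, with constants that depend on the network. Besbes, Kanoria and Kumar \cite{bkk} and Zhang \cite{zhang} obtain ranges of polynomial rates governed by the mass of requests near a cutoff. Our modulus plays a similar role, but their lower bounds compare with a benchmark that knows the future, so they do not limit how well the optimal online policy can be approximated. Hardness against the online optimum was proved for matching with a fixed arrival order by Papadimitriou, Pollner, Saberi and Wajc \cite{ppsw}, and recently for i.i.d.\ arrivals by Teng and Yang \cite{ty}. Both results concern unit capacities. Our reduction shares with \cite{ty} the layout of frequent vertex types and rare edge types on a cubic graph. Yan and Varma \cite{yv} reduce from vertex cover for matching with impatient agents. We also use the known representation of stochastic rewards by hidden thresholds \cite{mp,dfm}. We know of no earlier hardness result that matches the large-budget fluid guarantee in a model where each action uses one resource, nor of one that is nearly tight for each auction type.

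Section \ref{sec:model} sets up the stochastic model. Section \ref{sec:form} defines regret and the modulus $\omega$. Section \ref{sec:dual} presents the dual bound and our policy. Section \ref{sec:main} states the main theorem and its applications. All proofs are in Section \ref{sec:proofs}.

\section{Model Foundations}\label{sec:model}

We use the primitives of \cite{lobos} and keep their randomness. The planning horizon is $[0,1]$.

\paragraph{Impression Types and Campaigns.}
Impressions of each type $i\in\calI$ arrive according to independent Poisson processes. The DSP knows the following data.
\begin{itemize}
\item $s_i$ is the arrival rate of type $i$, and $\calK_i\subseteq\calK$ is the nonempty set of campaigns that target it.
\item $m_k$ is the budget of campaign $k\in\calK$, and $M:=\sum_k m_k$.
\item $q_k>0$ is its CPC price, so its budget pays for $n_k:=\lfloor m_k/q_k\rfloor\ge1$ clicks.
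\item $u_k:[0,m_k]\to\mathbb R$ is its utility for spending, which is concave and $\kappa$-Lipschitz.
\end{itemize}
Pure profit maximization is the case $u_k=0$, $\kappa=0$. The quadratic utility $-(v-m_k)^2/(2m_k)$ used in the experiments of \cite{lobos} has $\kappa=1$.

\paragraph{Click Events.}
An ad of campaign $k$ shown to type $i$ is clicked with probability $\theta_{ik}$, independently of everything else. The expected revenue from showing it is $r_{ik}:=q_k\theta_{ik}$. We fix an upper limit on the quantities $(1+\kappa)r_{ik}$ and use it as the unit of money, so $(1+\kappa)r_{ik}\le1$.

\paragraph{Auction Modeling.}
An auction type is a pair $(\rho,\beta)$. A bid $b$ wins with probability $\rho(b)$, and $\beta(b)$ is the expected payment given a win. Payments are nonnegative and bounded, different auctions are independent, and abstaining counts as a bid with $\rho=0$. For a value $z\in[0,1]$, define the surplus
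\begin{equation}\label{eq:phi}
\varphi(z):=\max_b\ (z-\beta(b))\rho(b).
\end{equation}
We assume only that $\varphi(1)>0$ and that the maximum is attained at some bid $b(z)$. We take $b(0)$ to be abstention. The function $\varphi$ is convex, nondecreasing and $1$-Lipschitz, and $\varphi(0)=0$. We write $\varphi'_-$ and $\varphi'_+$ for its one-sided derivatives. The optimal winning probability $\rho(b(z))$ lies between them, so $\varphi'$ is the supply curve that the DSP faces. Type $i$ is sold by an auction $(\rho_i,\beta_i)$ from a fixed finite family $\calA$, with surplus $\varphi_i$ and optimal bids $b_i(\cdot)$.

\paragraph{Policies.}
When type $i$ arrives, a policy abstains, or it chooses a bid and a campaign $k\in\calK_i$ that has received fewer than $n_k$ clicks. It may randomize and may use the whole history $\calF_t$. A campaign with $n_k$ clicks is \emph{exhausted}.

An algorithm that takes an instance and acts as a policy is \emph{efficient} if its expected total running time is polynomial in the input length, $\sum_is_i$ and $\sum_kn_k$. In statements about efficient policies we assume that $\rho$, $\beta$, $b(\cdot)$ and $u_k$ can be evaluated, and auction outcomes sampled, in polynomial time. We ignore the rounding of real numbers to polynomially many bits.

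\section{Optimization Formulation}\label{sec:form}

Let $v_k$ be the realized spending of campaign $k$, which is $q_k$ times its number of clicks. The DSP wants to solve
\begin{equation}\label{eq:opt}
\OPT:=\sup_{\text{policies}}\ \E\Big[\sum_{k\in\calK}v_k-\text{(payments to the exchanges)}+\sum_{k\in\calK}u_k(v_k)\Big].
\end{equation}
The \emph{regret} of a policy is $\OPT$ minus its expected objective. The benchmark has the same information as the policy, so any unavoidable regret is due to computation alone. The auctions enter our bounds only through the following quantity.

\begin{definition}[Inelasticity modulus]\label{def:omega}
Let $\delta>0$. A pair $0\le z<z'\le1$ is \emph{$\delta$-flat} for an auction if $0<\varphi'_-(z')\le e^{\delta}\varphi'_+(z)$. Define
\[
\omega(\delta):=\sup\{\,1-z/z' : (z,z')\text{ is $\delta$-flat for some auction in }\calA\,\},
\]
\[
\Gamma(t):=\frac{\omega(t^{-1/2})}{\sqrt t},\qquad
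\bar\Gamma(n):=\frac1n\Big(1+\int_0^n\Gamma(t)\,dt\Big).
\]
\end{definition}

A campaign with $n$ clicks has relative noise of order $n^{-1/2}$. To absorb this noise by bidding, it may have to change its valuation by a fraction $\omega(n^{-1/2})$. The rate $\Gamma(n)$ is the product of these two numbers.

\begin{proposition}\label{prop:omega}
\begin{enumerate}
\item The modulus $\omega$ is nondecreasing and subadditive, with values in $(0,1]$. In particular $\omega(t\delta)\le\lceil t\rceil\omega(\delta)$ for $t>0$.
\item $\Gamma$ and $\bar\Gamma$ are nonincreasing, and $t\,\Gamma(t)\le2n\,\Gamma(n)$ for $0<t\le n$.
\item For $n\ge1$ we have $\Gamma(n)\le\bar\Gamma(n)\le\big(6/\omega(1)+2\ln n\big)\Gamma(n)$.
\end{enumerate}
\end{proposition}

\section{Dual Optimization Problem and Scheme}\label{sec:dual}

We start from the dual function of \cite{lobos}. For $\lambda\in[-\kappa,1]^{\calK}$ let
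\[
Q(\lambda):=\sum_{i\in\calI}s_i\max_{k\in\calK_i}\varphi_i\big(r_{ik}(1-\lambda_k)\big)+\sum_{k\in\calK}p_k(\lambda_k),
\qquad p_k(\lambda_k):=\max_{0\le v\le m_k}\{\lambda_kv+u_k(v)\},
\]
and let $Q^*$ be the minimum of $Q$ over this box. It bounds adaptive policies as well as static ones.

\begin{proposition}\label{prop:weak}
$\OPT\le Q^*$.
\end{proposition}

Next we split $Q^*$ among the campaigns. An \emph{allocation} is a vector $\bx\ge0$ with $\sum_{k}x_{ik}\le1$ for all $i$, and $x_{ik}=0$ for $k\notin\calK_i$. Put $\hat q_k:=(1+\kappa)q_k$ and
\[
\Phi_k(w;\bx):=\sum_is_ix_{ik}\varphi_i(\theta_{ik}w),\qquad
R_k(\mu;\bx):=\min_{0\le w\le\hat q_k}\{\Phi_k(w;\bx)+(\hat q_k-w)\mu\}.
\]
One can read $R_k(\mu;\bx)$ as the best profit rate of campaign $k$ on its share of the traffic, when a click earns $\hat q_k$ and the click rate is at most $\mu$.

\begin{proposition}\label{prop:split}
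$Q^*$ is the maximum of the concave function
\[
\Psi(\bx,\nu):=\sum_{k\in\calK}\big[R_k(\nu_k;\bx)+u_k(q_k\nu_k)-\kappa q_k\nu_k\big]
\]
over allocations $\bx$ and click targets $0\le\nu_k\le m_k/q_k$.
\end{proposition}

We say that campaign $k$ \emph{bids at level $w$} if it bids $b_i(\theta_{ik}w)$ on type $i$. Its click rate is then
\[
\mu_k(w):=\sum_is_ix_{ik}\theta_{ik}\,\rho_i(b_i(\theta_{ik}w)),\qquad \mu_k(0)=0 .
\]
Algorithm \ref{alg:main} solves one convex problem at the start. After that the campaigns do not communicate.

\begin{algorithm}[ht]
\caption{Two-phase scheme with independent pacing}\label{alg:main}
\textbf{Phase 1: Allocation.} Find a feasible $(\bx,\nu)$ with $\Psi(\bx,\nu)\ge Q^*-\frac12\sum_kq_k$. Give campaign $k$ a counter $j_k$ that starts at $\ell_k:=\lfloor\nu_k\rfloor$.

\smallskip
\textbf{Phase 2: Bidding.} Send each arrival of type $i$ to campaign $k$ with probability $x_{ik}$. A campaign with $j_k=0$ abstains. Otherwise its target click rate at time $t$ is $\mu:=j_k/(1-t)$.
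\begin{enumerate}
\item If $\mu<\mu_k(\hat q_k)$, find by bisection $w_-<w_+\le w_-+\hat q_k/(2\ell_k)$ in $[0,\hat q_k]$ with $\mu_k(w_-)\le\mu<\mu_k(w_+)$. Randomize between these two levels so that the click rate is $\mu$.
\item If $\mu\ge\mu_k(\hat q_k)$, bid at level $\hat q_k$ and generate dummy events at rate $\mu-\mu_k(\hat q_k)$.
\item Decrease $j_k$ by one at each click and at each dummy event.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm \ref{alg:main} is efficient, respects all budgets, and has expected objective at least
\[
Q^*-2(1+\kappa)\sum_{k\in\calK}m_k\,\bar\Gamma(n_k).
\]
\end{proposition}

The loss does not depend on the targeting graph, the arrival rates or the click probabilities. The primal and dual solutions need not be unique.

\section{Optimal Regret Results}\label{sec:main}

Algorithm \ref{alg:main} never moves traffic from one campaign to another, although an optimal policy does. Our main theorem shows that, in the worst case, no efficient form of coordination improves its guarantee by more than a logarithmic factor.

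\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for every finite family $\calA$ of auction types and every integer $n\ge1$. Consider the instances with auctions in $\calA$ and $n_k\ge n$ for all $k$.
\begin{enumerate}
\item[(a)] On each of them, Algorithm \ref{alg:main} has regret at most
\[
2(1+\kappa)\bar\Gamma(n)M\le(1+\kappa)\big(12/\omega(1)+4\ln n\big)\,\Gamma(n)M .
\]
\item[(b)] It is NP-hard to estimate $\OPT$ within additive error $c\,\Gamma(n)M$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has regret at most $c\,\Gamma(n)M$ on all of them. Both statements hold even if $u_k=0$ for all $k$ and all impression types use the same auction.
\end{enumerate}
\end{theorem}

In part (b) the number $n$ is fixed, so the running time may depend on it in any way.

\paragraph{Applications of Theorem \ref{thm:main}.}
By the \emph{rate} of an auction we mean the smallest worst-case ratio of regret to $M$ that efficient policies achieve for pure profit maximization, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $\omega(\delta)=\Theta(\delta^\tau)$ as $\delta\to0$, with $0\le\tau<1$, then $\bar\Gamma=\Theta(\Gamma)$ and the rate is $\Theta(n^{-(1+\tau)/2})$.
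\begin{enumerate}
\item \emph{Flat supply.} If one bid with $\rho>0$ is optimal on an interval of values, then $\omega$ is bounded away from zero and the rate is $\Theta(n^{-1/2})$. This covers posted prices and every auction with finitely many allowed bids.
\item \emph{No reserve price.} Let the highest competing bid be uniform on $[0,1]$. Then $\varphi'(z)=z$ under the second price rule and $\varphi'(z)=z/2$ under the first price rule. In both cases $\omega(\delta)=1-e^{-\delta}$, and the rate is between $\Omega(1/n)$ and $O(\log n/n)$.
\item \emph{A hard reserve price.} Add a reserve price $b_0\in(0,1/2]$ to the previous example. Under the second price rule, $\omega(\delta)=\min\{1-e^{-\delta},1-b_0\}$, and the same bounds hold. Under the first price rule, the bid $b_0$ is optimal for all values in $[b_0,2b_0]$. Hence $\omega\ge1/2$ and the rate becomes $\Theta(n^{-1/2})$.
\item \emph{Intermediate exponents.} Take a second price auction with $\rho(b)=\frac12+\frac12\,\mathrm{sgn}(2b-1)|2b-1|^{1/\tau}$ on $[0,1]$, where $0<\tau<1$. Then $\varphi'=\rho$ and $\omega(\delta)=\Theta(\delta^\tau)$. So every exponent between $1/2$ and $1$ occurs.
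\end{enumerate}

When impressions are free, $\varphi(z)=z$ and $\omega\equiv1$. With $u_k=0$, problem \eqref{eq:opt} is then vertex-weighted online matching with capacities $n_k$, stochastic rewards and stationary Poisson arrivals. The static fluid policy gives each campaign the minimum of $n_k$ and a Poisson number of clicks with mean at most $n_k$, so it earns a fraction $1-O(1/\sqrt n)$ of $\OPT$. This order cannot be improved.

\begin{corollary}\label{cor:free}
Let impressions be free and $u_k=0$.
\begin{enumerate}
\item For every fixed $n$, it is NP-hard to approximate $\OPT$ within a factor $1\pm c/\sqrt n$ on instances with all $n_k\ge n$.
\item Let $T=\sum_is_i$, and fix $C>0$ and $0<\xi\le1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has regret $O(|\calK|^CT^{1/2-\xi})$, even if all CPC prices are at most a suitable absolute constant.
\end{enumerate}
\end{corollary}

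We close with three comments. First, the second part of the corollary shows that a constant or logarithmic regret bound for an efficient policy in this model must hide a dependence on the instance that no polynomial in the number of campaigns controls. Second, the lower bound is a worst-case statement. Its instances have near ties of relative size about $n^{-1/2}$ or less, so it is consistent with better asymptotics for a fixed network. Third, for elastic auctions, where $\omega(\delta)=\Theta(\delta)$, our bounds differ by a factor of order $\log n$. We do not know which of them is tight.

\section{Proofs of the Propositions and Theorem \ref{thm:main}}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:omega}}

\begin{proof}
Monotonicity and $\omega\le1$ are clear. Some $z<1$ has $\varphi'_+(z)>0$, and $\varphi'_-(z')\to\varphi'_+(z)$ as $z'\downarrow z$. So $\delta$-flat pairs exist and $\omega>0$.

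Let $(z,z')$ be $(\delta+\delta')$-flat. Let $y$ be the largest point of $(z,z']$ with $\varphi'_-(y)\le e^\delta\varphi'_+(z)$, which exists because $\varphi'_-$ is left-continuous. Then $(z,y)$ is $\delta$-flat. If $y<z'$, then $\varphi'_+(y)\ge e^\delta\varphi'_+(z)$, so $(y,z')$ is $\delta'$-flat. In both cases
\[
1-z/z'\le(1-z/y)+(1-y/z')\le\omega(\delta)+\omega(\delta').
\]

The function $\Gamma$ is a product of positive nonincreasing functions, and $\bar\Gamma(n)$ is $1/n$ plus its average over $(0,n)$. So both are nonincreasing and $\Gamma\le\bar\Gamma$. For $t\le n$, subadditivity gives $\omega(t^{-1/2})\le2\sqrt{n/t}\,\omega(n^{-1/2})$, which is $t\Gamma(t)\le2n\Gamma(n)$. Since $\int_0^1\Gamma\le2$, we get $n\bar\Gamma(n)\le3+2n\Gamma(n)\ln n$. Finally $\omega(1)=\Gamma(1)\le2n\Gamma(n)$, so $3\le6n\Gamma(n)/\omega(1)$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:weak} and \ref{prop:split}}

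\begin{proof}[Proof of Proposition \ref{prop:weak}]
We have $u_k(v_k)\le p_k(\lambda_k)-\lambda_kv_k$. So the objective is at most $\sum_kp_k(\lambda_k)$ plus the profit computed with click prices $(1-\lambda_k)q_k$. Given the past, an arrival of type $i$ adds at most $\max_{k\in\calK_i}\varphi_i(r_{ik}(1-\lambda_k))$ to this profit in expectation. Summing over arrivals gives $\OPT\le Q(\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
Substitute $w_k=q_k(1-\lambda_k)\in[0,\hat q_k]$. Since $\varphi_i\ge0$,
\[
Q(\lambda)=\max_{\bx,\nu}\sum_k\big[\Phi_k(w_k;\bx)+(\hat q_k-w_k)\nu_k+u_k(q_k\nu_k)-\kappa q_k\nu_k\big].
\]
The sum is continuous, convex in $w$ and concave in $(\bx,\nu)$, and both domains are compact and convex. By the minimax theorem we may minimize over $w$ first. This gives $\Psi$, which is a minimum of concave functions.
\end{proof}

\subsection{Proof of Proposition \ref{prop:alg} and Theorem \ref{thm:main}(a)}

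Fix $\bx$ and a campaign, and drop both from the notation. Let $w(\mu)$ be any minimizer in the definition of $R(\mu)$. Then $\hat q-w(\mu)$ is a supergradient of the concave function $R$ at $\mu$. So $w(\cdot)$ is nondecreasing and $R$ is $\hat q$-Lipschitz. Also $R(0)=0$.

\begin{lemma}\label{lem:price}
If $0<\mu<\mu'$, then $w(\mu')-w(\mu)\le\hat q\,\omega(\ln(\mu'/\mu))$.
\end{lemma}

\begin{proof}
Write $w=w(\mu)$, $w'=w(\mu')$ and $\delta=\ln(\mu'/\mu)$, and assume $w<w'$. Optimality gives $\Phi'_+(w)\ge\mu>0$ and $\Phi'_-(w')\le\mu'$. With $c_i=s_ix_i\theta_i$, it follows that
\[
\sum_ic_i\,\varphi'_{i,-}(\theta_iw')\le e^\delta\sum_ic_i\,\varphi'_{i,+}(\theta_iw),
\]
and the right side is positive. Keep only the indices whose term on the right is positive. The inequality remains true, so it holds for one such index alone. For that index, $(\theta_iw,\theta_iw')$ is $\delta$-flat. Hence $1-w/w'\le\omega(\delta)$.
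\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
Phase 1 maximizes a Lipschitz concave function over a product of simplices and intervals, and each evaluation consists of one-dimensional convex minimizations. The ellipsoid method does this in polynomial time \cite{gls}. Phase 2 needs at most one bisection per arrival and at most $\sum_kn_k$ dummy events. Budgets are respected because campaign $k$ gets at most $\ell_k\le n_k$ clicks.

Consider one campaign. Let $\Pi$ be its profit when each click is credited $\hat q$ instead of $q$. Its spending satisfies $v\le q\nu$, so $u(v)\ge u(q\nu)-\kappa(q\nu-v)$. Its contribution to the objective is therefore at least $\Pi+u(q\nu)-\kappa q\nu$. We will show that
\begin{equation}\label{eq:single}
\E\,\Pi\ge R(\ell)-\frac{\hat q}2-2\hat q\int_0^{\ell}\Gamma(t)\,dt .
\end{equation}
This suffices. Indeed $R(\ell)\ge R(\nu)-\hat q$, and Phase 1 loses at most $\sum_k\hat q_k/2$. So the total loss against $Q^*$ is at most $2\sum_k\hat q_k(1+\int_0^{n_k}\Gamma)$, and $q_kn_k\le m_k$.

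Inequality \eqref{eq:single} is trivial for $\ell=0$, so let $\ell\ge1$. Bidding at level $w$ earns $\Pi$ at rate $\Phi(w)+(\hat q-w)\mu_k(w)$. In Step 2 this is $\Phi(\hat q)\ge R(\mu)$. In Step 1, let $a_\pm$ be the probabilities of the two levels and $\mu_\pm=\mu_k(w_\pm)$. Then $a_+(\mu_+-\mu)=a_-(\mu-\mu_-)\le\mu$, and the rate is
\[
\sum_{\pm}a_\pm\big[\Phi(w_\pm)+(\hat q-w_\pm)\mu\big]-(w_+-w_-)\,a_+(\mu_+-\mu)\ \ge\ R(\mu)-\frac{\hat q\mu}{2\ell}.
\]
The counter decreases at rate exactly $j/(1-t)$, so $j(t)$ is binomial with parameters $\ell$ and $1-t$. The target rate is thus $\ell Y_t$, where $\E Y_t=1$ and $\mathrm{Var}\,Y_t\le\delta_t^2:=1/(\ell(1-t))$. Hence
\[
\E\,\Pi\ge\int_0^1\E R(\ell Y_t)\,dt-\hat q/2 .
\]
For $y\ge0$ and $\delta>0$, Lemma \ref{lem:price} and subadditivity give
\begin{align*}
R(\ell)+(\hat q-w(\ell))\ell(y-1)-R(\ell y)
&=\ell\int_1^y\big(w(\ell x)-w(\ell)\big)\,dx\\
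&\le\ell\hat q\,\omega(\delta)\,\Big|\int_1^y\Big(1+\frac{|\ln x|}{\delta}\Big)dx\Big|
\le\ell\hat q\,\omega(\delta)\Big(|y-1|+\frac{(y-1)^2}{\delta}\Big).
\end{align*}
The last step uses $y\ln y-y+1\le(y-1)^2$. Put $y=Y_t$ and $\delta=\delta_t$, and take expectations. The linear term vanishes, and
\[
R(\ell)-\E R(\ell Y_t)\le2\ell\hat q\,\delta_t\,\omega(\delta_t)=2\ell\hat q\,\Gamma(\ell(1-t)).
\]
Integrating over $t$ proves \eqref{eq:single}.
\end{proof}

Theorem \ref{thm:main}(a) follows from Propositions \ref{prop:omega}, \ref{prop:weak} and \ref{prop:alg}.

\subsection{Proof of Theorem \ref{thm:main}(b)}

We use the APX-hardness of vertex cover in cubic graphs \cite{ak} in the following form. There is an absolute constant $\varepsilon\in(0,1/10)$, which we take rational, such that it is NP-hard to estimate the minimum size $\vc$ of a vertex cover of an $N$-vertex cubic graph within additive error $10\varepsilon N$. By taking disjoint copies, we may assume that $N$ exceeds any given constant. From now on there are no utilities, and $u,v$ denote vertices.

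The idea is as follows. Each vertex has two campaigns whose budgets match its supply on average. Click noise leaves it with too much or too little budget, by an amount of order $\sqrt n$. At a small cost, the DSP can find out which almost at once, by rushing the campaign with the expensive clicks. Each edge carries a thin stream of impressions that should go to an endpoint with spare budget. To route this stream correctly it is enough to know the state of one endpoint. So the best set of vertices to rush is a minimum vertex cover.

We first build the instance and describe policies through flows (Lemmas \ref{lem:clock} and \ref{lem:flow}). We then bound the value of every policy (Lemma \ref{lem:sound}) and give a policy that nearly attains the bound (Lemma \ref{lem:complete}).

\paragraph{Constants.}
Let $\mathrm{Gam}(j)$ denote a sum of $j$ independent exponential variables of mean one. By the central limit theorem there are a rational $p\in(0,1/2)$ and an integer $j_0$ such that
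\begin{equation}\label{eq:clt}
p\le\Prob(\mathrm{Gam}(j)>y)\le1-p\qquad\text{whenever } j\ge j_0\text{ and }|y-j|\le2\sqrt j/\varepsilon .
\end{equation}
Put $\alpha:=\varepsilon p^2$. Let $\eta\le\varepsilon$ be the reciprocal of an integer, small in terms of $\varepsilon\alpha$. Then let the integer $n_0$ be large in terms of $\eta$, $\varepsilon$ and $j_0$. All of these are absolute constants. The constants in $O(\cdot)$ below are absolute and do not depend on $\eta$. Until the final step, $n\ge n_0$ is a perfect square. Define
\[
a:=\eta\sqrt n,\qquad B:=n/\eta,\qquad \gamma:=\alpha a/n,\qquad \delta:=\eta^3/\sqrt n,\qquad J:=\eta^{-5}.
\]
We have $a\ge1$, $\gamma\le\eta$, $e^{2\delta}\le2$ and
\begin{equation}\label{eq:small}
(e^{2\delta}-1)(n+B+a)=O(\eta a),\qquad \sqrt{B/J}=\eta a .
\end{equation}

Choose an auction in $\calA$ and a $\delta$-flat pair $(z_1,z_2)$ for it with $1-z_1/z_2\ge\omega(\delta)/2$. Choose a rational $r$ close to $z_2(1-\omega(\delta)/4)$, and a rational $d$ with $\eta\omega(\delta)/16\le d/r\le\eta\omega(\delta)/8$. Put $z:=r-d$. Then $z_1<z<z+2d<z_2$. By subadditivity,
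\begin{equation}\label{eq:dr}
\eta^4\,\omega(n^{-1/2})/16\ \le\ d/r\ \le\ \eta .
\end{equation}
Let $b^\circ:=b(z)$ and $\rho^\circ:=\rho(b^\circ)\ge\varphi'_+(z_1)>0$, and choose a rational $\sigma\in[e^{-\delta}\rho^\circ,\rho^\circ]$. All slopes of $\varphi$ on $[z,z+2d]$ are at most $e^\delta\varphi'_+(z_1)\le e^{2\delta}\sigma$. Hence
\begin{equation}\label{eq:flat}
\varphi(z+2d)\le\varphi(z)+2d\,e^{2\delta}\sigma .
\end{equation}
None of these numbers depends on the graph.

\paragraph{The instance.}
All impression types use the chosen auction. Type $i$ has a \emph{supply} $S_i$ and arrival rate $s_i:=JS_i/\sigma$. Each vertex $v$ has a type $(v,1)$ with supply $n$ and a type $(v,2)$ with supply $B$. Each edge $e$ has a type $e$ with supply $a$. Let $S:=\sum_iS_i\le4NB$. There are two campaigns for each vertex, and one more campaign that we call the sink.
\begin{center}
\begin{tabular}{llll}
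\toprule
Campaign & Price $q_k$ & Clicks $n_k$ & Targeted types and values $r_{ik}$\\
\midrule
$H_v$ & $Jr$ & $n$ & $(v,1)$ with value $r$, and $(v,2)$ with value $r-\gamma d$\\
$L_v$ & $r$ & $JB$ & $(v,1)$, $(v,2)$ and the three edges at $v$, with value $r$\\
sink & $r$ & $\lceil4JS\rceil$ & all types, with value $z$\\
\bottomrule
\end{tabular}
\end{center}
Set $m_k=q_kn_k$ and $\theta_{ik}=r_{ik}/q_k\le1$. All $n_k$ are at least $n$, and
\begin{equation}\label{eq:M}
M\le6JrS\le24JrNB .
\end{equation}

\paragraph{Flows.}
Fix a policy. Let $y_{ik}(t)$ be the probability, given the history before $t$, that an arrival of type $i$ at time $t$ is won for campaign $k$. For campaigns other than the sink, define the \emph{flow} $f_{ik}(t):=s_iy_{ik}(t)/J$, and let $F_i(t)$ be the sum of the flows out of type $i$. Let $Z_k(t)$ count the clicks of campaign $k$, and let $\Lambda_k(t)$ be the integral of their intensity. Thus
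\begin{equation}\label{eq:intensity}
\Lambda'_{H_v}=f_{(v,1),H_v}+(1-\gamma d/r)f_{(v,2),H_v},\qquad \Lambda'_{L_v}=J\sum_if_{i,L_v}.
\end{equation}
For the analysis only, after time $1$ we give each of these campaigns independent clicks at unit rate until it is exhausted.

\begin{lemma}\label{lem:clock}
Under any policy and for any $t$, given $\calF_t$, the variables $\Lambda_k(\infty)-\Lambda_k(t)$ of the campaigns other than the sink are independent, with laws $\mathrm{Gam}(n_k-Z_k(t))$.
\end{lemma}

\begin{proof}
Fix numbers $x_k\ge0$. No two campaigns receive clicks at the same time, so $\prod_k(1+x_k)^{Z_k(t)}e^{-x_k\Lambda_k(t)}$ is a local martingale. It is bounded, and $Z_k(\infty)=n_k$. Therefore
\[
\E\Big[\prod_ke^{-x_k(\Lambda_k(\infty)-\Lambda_k(t))}\ \Big|\ \calF_t\Big]=\prod_k(1+x_k)^{-(n_k-Z_k(t))},
\]
which is the Laplace transform of the stated joint law.
\end{proof}

Put $G_v:=\Lambda_{H_v}(\infty)$, $G'_v:=\Lambda_{L_v}(\infty)/J$ and $\chi_v:=\one\{G_v>n\}$. The variables $G_v$ and $G'_v$ are the hidden capacities of the two campaigns, and $\chi_v$ indicates that $v$ has spare budget. Under every policy the $G_v$ are independent copies of $G\sim\mathrm{Gam}(n)$, and $\E|G'_v-B|\le\eta a$ by \eqref{eq:small}. Define
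\[
\pi:=\Prob(G\le n),\qquad h:=B+\E\min\{n,G\}+\tfrac32a(1-\pi^2).
\]
We also need the following totals over $[0,1]$.
\begin{itemize}
\item $P_v$ is the flow from $(v,1)$ and $(v,2)$ into $H_v$ and $L_v$.
\item $C_v$ is the part of it that goes from $(v,2)$ to $H_v$. This is the flow used for rushing.
\item $D_v$ is the flow from edge types into $L_v$.
\item $W_i:=\int_0^1[F_i(t)-e^{2\delta}S_i]_+\,dt$ is the flow bought beyond the flat range, and $W_v:=W_{(v,1)}+W_{(v,2)}$.
\end{itemize}
By \eqref{eq:intensity},
\begin{equation}\label{eq:budget}
P_v+D_v-(\gamma d/r)C_v\le G_v+G'_v,
\end{equation}
with equality if $H_v$ and $L_v$ are both exhausted by time $1$. Finally, define the normalized value of the policy as
\[
X:=\frac{\E[\text{profit}]-\varphi(z)\sum_is_i}{Jd}.
\]

\begin{lemma}\label{lem:flow}
Every policy satisfies $X\le\E\big[\sum_v(P_v+D_v-\gamma C_v)-2\sum_iW_i\big]$. If a policy bids $b^\circ$ on every arrival, then $X=\E\sum_v(P_v+D_v-\gamma C_v)$.
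\end{lemma}

\begin{proof}
Let $\zeta\in\{z,z+2d\}$. By \eqref{eq:phi}, every bid has expected payment at least $\zeta\rho(b)-\varphi(\zeta)$. The sink has value $z\le\zeta$. So type $i$ earns profit at rate at most
\[
s_i\Big[\varphi(\zeta)+\sum_{k\ne\text{sink}}(r_{ik}-\zeta)y_{ik}\Big].
\]
Let $g_{ik}:=(r_{ik}-z)/d$. It equals $1-\gamma$ on the pairs $((v,2),H_v)$ and $1$ on the other pairs that carry flow. Subtract $s_i\varphi(z)$ and divide by $Jd$. For $\zeta=z$ we get $\sum_kg_{ik}f_{ik}$. For $\zeta=z+2d$, inequality \eqref{eq:flat} gives at most $\sum_kg_{ik}f_{ik}-2(F_i-e^{2\delta}S_i)$. Take the smaller bound, sum over types and integrate. If the bid is always $b^\circ$, the bound for $\zeta=z$ is an equality.
\end{proof}

\begin{lemma}[Every policy pays for a cover]\label{lem:sound}
Every policy has $X\le Nh-\alpha a(\vc-5\varepsilon N)+O(\eta aN)$.
\end{lemma}

\begin{proof}
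\emph{Vertices.} If $\chi_v=1$, we use $P_v\le e^{2\delta}(n+B)+W_v$. If $\chi_v=0$, we use \eqref{eq:budget} and $d/r\le\eta$. In both cases
\[
P_v+(1-\chi_v)D_v\le B+\min\{n,G_v\}+|G'_v-B|+(e^{2\delta}-1)(n+B)+W_v+\eta\gamma C_v .
\]
Inserting this in Lemma \ref{lem:flow} and using \eqref{eq:small}, we obtain
\begin{align*}
X\le{}&N\big(B+\E\min\{n,G\}\big)-\E\sum_v\big[(1-\eta)\gamma C_v+W_v\big]\\
&+\E\Big[\sum_v\chi_vD_v-2\sum_eW_e\Big]+O(\eta aN).
\end{align*}

\emph{Edges.} Let $p_v(t):=\Prob(\chi_v=1\mid\calF_t)$. Flows at time $t$ are $\calF_t$-measurable. So the edge $e=uv$ contributes to the last expectation the amount
\[
\E\int_0^1\big(f_{e,L_u}p_u+f_{e,L_v}p_v-2[F_e-e^{2\delta}a]_+\big)dt\le e^{2\delta}a\,\E\int_0^1\max\{p_u,p_v\}\,dt .
\]
We have the identity
\[
\max\{p_u,p_v\}=1-(1-p_u)(1-p_v)-\Delta_e,\qquad \Delta_e:=\min\{p_u,p_v\}\big(1-\max\{p_u,p_v\}\big)\ge0 .
\]
The conditional independence in Lemma \ref{lem:clock} gives $\E(1-p_u)(1-p_v)=\Prob(\chi_u=\chi_v=0)=\pi^2$. There are $3N/2$ edges, so $X\le Nh-\E\,\Xi+O(\eta aN)$, where
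\[
\Xi:=\sum_v\big[(1-\eta)\gamma C_v+W_v\big]+a\sum_e\int_0^1\Delta_e(t)\,dt .
\]

\emph{Extracting a cover.} Define the random sets
\[
U_1:=\{v:\Lambda_{H_v}(\varepsilon)\ge(1-\varepsilon)n\},\qquad
U_2:=\Big\{v:\sup_{t\le1}|Z_{H_v}(t)-\Lambda_{H_v}(t)|>\sqrt{n/\varepsilon}\Big\}.
\]
The martingale $Z_{H_v}-\Lambda_{H_v}$ has second moment $\E Z_{H_v}(1)\le n$ at time $1$. By Doob's maximal inequality, $\E|U_2|\le\varepsilon N$.

By \eqref{eq:intensity}, $\Lambda_{H_v}(\varepsilon)\le\varepsilon e^{2\delta}n+W_v+C_v$. So each $v\in U_1$ has $W_v+C_v\ge(1-3\varepsilon)n$. It contributes at least $(1-\eta)(1-3\varepsilon)\gamma n\ge(1-4\varepsilon)\alpha a$ to $\Xi$.

Now let $v\notin U_1\cup U_2$ and $t\le\varepsilon$. Put $j=n-Z_{H_v}(t)$ and $y=n-\Lambda_{H_v}(t)$. Then
\[
j\ge\varepsilon n-\sqrt{n/\varepsilon}\ge\varepsilon n/2\ge j_0,\qquad |y-j|\le\sqrt{n/\varepsilon}\le2\sqrt j/\varepsilon .
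\]
Lemma \ref{lem:clock} gives $p_v(t)=\Prob(\mathrm{Gam}(j)>y)$, which lies in $[p,1-p]$ by \eqref{eq:clt}. Hence an edge with no endpoint in $U_1\cup U_2$ has $\Delta_e\ge p^2$ on $[0,\varepsilon]$. It contributes at least $a\varepsilon p^2=\alpha a$ to $\Xi$.

Adding one endpoint of each such edge to $U_1\cup U_2$ gives a vertex cover. So on every sample path $\Xi\ge(1-4\varepsilon)\alpha a(\vc-|U_2|)$. Since $\vc\le N$, we conclude that $\E\,\Xi\ge\alpha a(\vc-5\varepsilon N)$.
\end{proof}

\begin{lemma}[A cover is enough]\label{lem:complete}
If $N\ge1/(Jd\eta a)$, some policy has $X\ge Nh-\alpha a\,\vc-O(\eta aN)$.
\end{lemma}

\begin{proof}
Suppose first that the sink has unlimited budget. The policy always bids $b^\circ$. To \emph{direct} type $i$ to campaign $k$ means to choose $k$ with probability $\sigma/\rho^\circ$, and the sink otherwise. This gives $f_{ik}=S_i$. A type directed to an exhausted $H_v$ is directed to $L_v$ instead. A type directed to an exhausted $L_v$ goes to the sink.

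Let $U$ be a minimum vertex cover. Put $t_v=0$ for $v\in U$ and $t_v=1-2\eta$ for $v\notin U$.
\begin{itemize}
\item Before time $t_v$, direct $(v,1)$ to $H_v$ and $(v,2)$ to $L_v$. From time $t_v$ on, direct $(v,2)$ to $H_v$ and $(v,1)$ to $L_v$.
\item For an edge $e=uv$, name the endpoints so that $u\in U$. Give type $e$ to the sink until time $2\eta$. After that, direct it to $L_u$ if $\Lambda_{H_u}(2\eta)>n$, and to $L_v$ otherwise.
\end{itemize}
From time $t_v$ until it is exhausted, $H_v$ has click intensity at least $3B/4$, and $2\eta\cdot3B/4=3n/2$. So either $H_v$ is exhausted by time $t_v+2\eta\le1$, or $G_v\ge\Lambda_{H_v}(t_v+2\eta)\ge3n/2$.

\emph{Edges.} For $u\in U$, in both cases $\Lambda_{H_u}(2\eta)>n$ holds exactly when $\chi_u=1$. Let $\bar D_v\le3a$ be the total edge flow directed to $L_v$, including any that ends up in the sink. Then
\begin{equation}\label{eq:edges}
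\E\sum_v\chi_v\bar D_v=(1-2\eta)a\sum_{uv}\E\max\{\chi_u,\chi_v\}=(1-2\eta)\,\tfrac32Na(1-\pi^2).
\end{equation}

\emph{Vertices.} Suppose that $G_v<3n/2$, so that $H_v$ is exhausted by time $1$. If $L_v$ is not exhausted by then, $P_v+D_v=n+B+\bar D_v$. If it is, then \eqref{eq:budget} is an equality and $P_v+D_v\ge G_v+G'_v$. In both cases
\begin{align*}
P_v+D_v&\ge B+\min\{n+\bar D_v,G_v\}-|G'_v-B|\\
&\ge B+\min\{n,G_v\}+\chi_v\bar D_v-3a\,\one\{n<G_v<n+3a\}-|G'_v-B| .
\end{align*}
The density of $G$ is $O(n^{-1/2})$, so the indicator has mean $O(\eta)$. The event $G_v\ge3n/2$ has probability $e^{-\Omega(n)}$, and the last expression is always at most $n+B+3a$. For $n\ge n_0$ we therefore have
\begin{equation}\label{eq:vertices}
\E[P_v+D_v]\ge B+\E\min\{n,G\}+\E[\chi_v\bar D_v]-O(\eta a).
\end{equation}

\emph{Cost of rushing.} If $H_v$ is exhausted before $t_v$, then $C_v=0$. Otherwise $\Lambda_{H_v}(t_v)=t_vn$. So $(1-\gamma d/r)C_v\le[G_v-t_vn]_+$. The right side has mean $n$ for $v\in U$, and mean at most $2\eta n+\sqrt n$ for $v\notin U$. Since $\gamma n=\alpha a$ and $\gamma\sqrt n\le\eta\le\eta a$,
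\begin{equation}\label{eq:rush}
\gamma\,\E\sum_vC_v\le\alpha a\,\vc+O(\eta aN).
\end{equation}
The equality in Lemma \ref{lem:flow}, together with \eqref{eq:edges}, \eqref{eq:vertices} and \eqref{eq:rush}, gives the claimed bound.

\emph{The budget of the sink.} The clicks of the unlimited sink have integrated intensity at most $\rho^\circ\sum_is_i\le2JS$. By Chebyshev's inequality for the compensated count, they reach $4JS$ with probability at most $1/(2JS)$. Once the sink is exhausted, the real policy abstains whenever it would have chosen the sink. This does not affect the other campaigns. It loses profit at rate at most $\varphi(z)\sum_is_i\le\rho^\circ\sum_is_i\le2JS$. So the expected profit falls by at most $1$, and $X$ falls by at most $1/(Jd)\le\eta aN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Choose $\eta$ so small that the $O(\eta aN)$ terms in Lemmas \ref{lem:sound} and \ref{lem:complete} are at most $\varepsilon\alpha aN$. Then
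\begin{equation}\label{eq:final}
\Big|\frac{\OPT-\varphi(z)\sum_is_i}{Jd}-\big(Nh-\alpha a\,\vc\big)\Big|\le6\varepsilon\alpha aN .
\end{equation}
Let $\mathcal E:=Jd\,\varepsilon\alpha aN$. By \eqref{eq:M} and \eqref{eq:dr},
\[
\frac{\mathcal E}{M}\ge\frac dr\cdot\frac{\varepsilon\alpha\eta^2}{24\sqrt n}\ge c_1\Gamma(n),\qquad c_1:=\frac{\varepsilon\alpha\eta^6}{384}.
\]
For fixed $\calA$ and $n$, the reduction needs only finitely many rational constants, and it runs in polynomial time. These constants include approximations of $h$ and $\varphi(z)$, accurate enough to add at most $\varepsilon\alpha aN$ to the error in \eqref{eq:final}. An estimate of $\OPT$ within $2\mathcal E$ then gives an estimate of $\vc$ within $9\varepsilon N$. So computing such an estimate is NP-hard.

Suppose that an efficient policy has regret at most $\mathcal E$ on these instances. The number of arrivals is Poisson with mean linear in $N$, and the profit from each arrival is bounded. Averaging polynomially many simulated runs estimates the value of the policy within $\mathcal E$ with probability at least $9/10$. By Markov's inequality, the simulation ends within a polynomial time limit with probability at least $9/10$. This estimates $\OPT$ within $2\mathcal E$ with probability at least $4/5$, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

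For an arbitrary integer $n\ge1$, use the construction with a perfect square $n'$ such that $n_0n\le n'\le4n_0n$. Its instances have $n_k\ge n$, and $\Gamma(n')\ge\Gamma(n)/(8n_0)$ by Proposition \ref{prop:omega}. The theorem follows with $c=c_1/(8n_0)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:free}}

\begin{proof}
Here $\Gamma(n)=n^{-1/2}$ and $\OPT\le M$. So the first part follows from Theorem \ref{thm:main}(b).

For the second part, note that with free impressions we may take $z_1=0$, $z_2=1$, $r=3/4$, $d=\eta r/8$ and $\sigma=1$ for every $n$. The CPC prices are then absolute constants, and $h$ can be approximated in time polynomial in $n$. So the reduction and the simulation remain polynomial if $n=N^{2m}$ for a fixed integer $m$. We have $|\calK|=2N+1$, $T=\Theta(Nn)$ and $\mathcal E=\Theta(N\sqrt n)$. If $2m\xi>C$, then
\[
|\calK|^CT^{1/2-\xi}=O\big(N^{C+1}n^{1/2-\xi}\big)=o(\mathcal E).
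\]
A policy with this regret would therefore put NP in BPP.
\end{proof}

\end{document}
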